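# Learning Parity Functions from Arbitrary Inputs with Product Networks: Gradient Descent Performs Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Parities are the standard example of a class that is easy for Gaussian elimination and hard for gradient descent. Known polynomial-time guarantees restrict the target or the inputs, add intermediate supervision, or compile a learning algorithm into the network. We show that none of this is necessary. We train a cascade of product nodes to predict each bit of an example from the preceding bits, using a ramp loss and an $\ell_1$ penalty. On **every** training set, projected gradient descent computes a row echelon basis of the span of the data over $\mathbb F_2$ in polynomial time. This holds from every initialization close enough to the center of the weight cube and for every small enough learning rate, down to the gradient flow limit. The network therefore learns every parity under every input distribution with optimal sample complexity. On uniform inputs, $N+\log_2(1/\delta)$ examples give exact recovery with probability $1-\delta$. It also learns every binary linear code from unlabeled codewords. The guarantee tolerates mini-batch noise and inverse-polynomial gradient errors, and the penalty has a sharp threshold at $1/M$, where $M$ is the number of examples.

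## 1. Introduction

A parity function adds an unknown subset of $N$ bits modulo two. Each labeled example is a linear equation, so Gaussian elimination learns parities under any input distribution (Helmbold et al., 1992). On uniform inputs, however, statistical query (SQ) algorithms need exponential resources (Blum et al., 1994; Kearns, 1998). Parities are therefore the usual evidence that continuous optimization cannot discover algebraic structure.

Larue et al. (2026) recently studied a single product node, which represents any parity with $N$ weights. They analyzed its expected gradient dynamics on Bernoulli inputs of density $1/N$. For uniform inputs, they expected product networks to face the same exponential barrier as additive ones. They also suggested that a deeper network might be regularized to produce the required sparsity in its own hidden features.

We follow that suggestion. The question is whether gradient descent can find a representation in which a product node learns, when the inputs offer no help. We prove that it can, and that the representation it finds is an echelon form of the data.

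### 1.1 Related Work

Lower bounds for gradient methods on parities concern population gradients that are perturbed or known to limited precision (Shalev-Shwartz et al., 2017; Abbe & Sandon, 2020; Shoshani & Shamir, 2025). Barzilai & Shamir (2026) discuss the gap between such bounds and actual training.

Most positive results change the problem. Some restrict the degree of the target to be small or almost full (Barak et al., 2022; Abbe et al., 2025). Others use favorable inputs, curricula or temporal correlations (Daniely & Malach, 2020; Abbe et al., 2023; Cornacchia et al., 2026). Next-token prediction succeeds when the data include intermediate results that depend on the target (Wies et al., 2023; Malach, 2024). Data reuse helps with multi-index models (Dandi et al., 2024), and SGD can beat fixed features under all distributions (Chen et al., 2026), but neither result covers the class of parities.

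The closest results are those of Abbe & Sandon (2020) for SGD and Abbe et al. (2021) for mini-batch and full-batch descent. With accurate enough gradients, these methods can simulate any efficient learner, including Gaussian elimination. The network contains a circuit for the learner, and gradient steps of a matched size write to its memory. These theorems are more general than ours. They do not tell us whether descent can carry out the elimination when the network contains no circuit for it.

Karalias et al. (2026) give conditions under which projected descent solves multilinear relaxations of SAT, starting from suitable basins. Lucas & Krotov (2026) study how associative memories learn low-weight parity checks. We need no initial information about the solution and no bound on the weight of the checks.

Our ingredients are classical. The XOR node is that of Larue et al. (2026), after Madsen & Johansen (2020). The wiring is a cascade (Fahlman & Lebiere, 1990), the features are innovations (Kailath, 1968), and the loss is the ramp (Collobert et al., 2006). The proof draws on peeling decoders (Luby et al., 2001), on the monotonicity of cooperative systems (Hirsch, 1985), and on sequential learning from small initialization (Gidel et al., 2019).

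### 1.2 Our Work

We treat an example as the sequence $(x_1,\dots,x_N,y)$ and use **one product node per position**. Each node predicts its bit from the errors made at earlier positions. Reducing the prediction loss therefore makes the features of later nodes sparser.

Uniform input bits cannot be predicted, so the hidden nodes can only memorize. This memorization is useful. It arranges the training features into a **triangular system**, which the next node can solve one weight at a time.

Consider 2-XOR with the training set $(1,1)\to0$, $(1,0)\to1$. Let $w_{ij}$ connect the error at position $i$ to node $j$. Node 1 predicts $0$ and errs on both examples. The examples disagree about $w_{12}$, and descent sides with one of them, say $w_{12}=1$. Their error vectors are then $(1,0)$ and $(1,1)$. The first fixes $w_{13}=0$, after which the second fixes $w_{23}=1$. The unseen input $(0,1)$ now receives the correct label.

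### 1.3 Plan of the Paper & Contributions

**Section 2** states the problem. **Section 3** defines the network and its training. **Section 4** gives the main theorem and sketches its proof. **Section 5** studies gradient noise, the penalty, the loss and the initialization. All proofs are in the appendices.

**Main Contribution:** We prove that small-step gradient descent on one fixed, continuous empirical risk learns all parities under all input distributions, in polynomial time and with optimal sample complexity. All weights are trained together, and the initialization need not carry any structure. To our knowledge, this is the first such guarantee that does not build a learning algorithm into the network.

## 2. Problem Formulation

The training set consists of words $c_1,\dots,c_M\in\mathbb F_2^n$ with $n\ge2$. We write $V$ for their span and make no assumption on how they were produced.

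In the **parity problem**, $n=N+1$ and $c_m=(x_m,y(x_m))$, where
$$y(x)=\bigoplus_{i=1}^N w_i^{\rm true}x_i$$
for an unknown $w^{\rm true}\in\mathbb F_2^N$. The goal is to predict $y(x)$ on new inputs.

In the **code problem**, the words are codewords of an unknown binary linear code. The goal is to recover a generator matrix and a complete set of parity checks.

## 3. Parity Functions & Product Cascades

### 3.1 The Architecture

The network has one weight $w_e\in[0,1]$ for each edge $e=(i,j)$ with $1\le i<j\le n$. There are $P=n(n-1)/2$ edges. We use bipolar coordinates $u_e=1-2w_e$, so the center $w_e=1/2$ becomes the origin. We set $\operatorname{sgn}(0)=+1$ and write $\bar w_e=\mathbf 1\{u_e<0\}$ for the rounded weight.

On a word $c$, starting from $q_0=1$, the network computes for $j=1,\dots,n$
$$\hat c_j=\bigoplus_{i<j}\bar w_{ij}z_i,\qquad z_j=c_j\oplus\hat c_j,\qquad q_j=|q_{j-1}|\prod_{i<j}(1-2w_{ij}z_i).\tag{1}$$

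The product is the bipolar XOR node, and $\hat c_j$ is its hard decision. The feature $z_j$ records whether that decision was wrong. The soft prediction $q_j$ of $1-2c_j$ is scaled by the confidence of the previous node. Both $\hat c_j$ and $q_j$ depend only on the first $j-1$ bits. In the parity problem, the outputs are $\hat c_n(x)$ and $q_n(x)$.

Let $B$ be the upper triangular matrix with unit diagonal and entries $\bar w_{ij}$ above it. For row vectors over $\mathbb F_2$, Eq. (1) says
$$c=zB.\tag{2}$$

### 3.2 The Optimization Problem

We use the ramp loss $\varphi(h)=\min\{1,1-h\}$ at every position, with an $\ell_1$ penalty:
$$L(u)=\frac1M\sum_{m=1}^M\sum_{j=1}^n\varphi\big((1-2c_{m,j})\,q_{m,j}\big)+\lambda\|u\|_1 .\tag{3}$$

Despite the hard decisions, $L$ is continuous, and it is multilinear on each closed orthant (Prop. B.1). We write $\nabla L(u)$ for the gradient of the piece selected by $\operatorname{sgn}(u)$. This is the ordinary gradient whenever no coordinate is zero.

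Training is projected gradient descent:
$$u[k+1]=\Pi_{[-1,1]^P}\big(u[k]-\alpha\,(\nabla L(u[k])+\xi[k])\big).\tag{4}$$
The vector $\xi[k]$ is an optional gradient error. Exact full-batch descent is the case $\xi=0$.

## 4. Learning Parities without Sparsity

*This section states the results and outlines the argument. Appendices B to E contain the proofs.*

### 4.1 Convergence Guarantee

**Assumption 4.1 (Hyperparameters).** Let $0<\lambda<1/M$, and set
$$\gamma=\min\Big\{\lambda,\frac1M-\lambda\Big\},\qquad 0<\varepsilon\le\frac{\gamma^2}{2000\,n^4},\qquad \zeta=\frac{\varepsilon}{12n^2},\qquad T=\frac{3n^2}{\gamma}.$$
The initialization, learning rate and number of steps satisfy
$$\|u[0]\|_\infty\le\frac\varepsilon4,\qquad 0<\alpha\le\frac{\varepsilon}{8n},\qquad K=2P\Big\lceil\frac2{\alpha\gamma}\Big\rceil .$$
In particular $\alpha K\le T$. For every edge $e$, sign $s$ and $0\le k_1\le k_2\le K$, the errors satisfy
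$$\Big|\alpha\sum_{k_1\le k<k_2}\xi_e[k]\,\mathbf 1\{\operatorname{sgn}u_e[k]=s\}\Big|\le\zeta.\tag{5}$$

**Theorem 4.2 (Gradient Descent Performs Gaussian Elimination).** Under Assumption 4.1, for every training set there is a set $I\subseteq\{1,\dots,n\}$ such that the following hold at step $K$.

1. **Weights.** We have $|u_{ij}|\ge1-\zeta$ if $i\in I$, and $|u_{ij}|\le\varepsilon$ if $i\notin I$.
2. **Echelon form.** The rows of $B$ indexed by $I$ form a basis of $V$. A word $c$ lies in $V$ if and only if $z_j(c)=0$ for all $j\notin I$.
3. **Prediction.** In the parity problem, if $x$ is in the span of the training inputs, then $\hat c_n(x)=y(x)$ and $(1-2y(x))\,q_n(x)\ge1-\varepsilon$. Otherwise $|q_n(x)|\le\varepsilon$.

If $\xi=0$, these statements also hold at every later step.

With $\lambda=1/(2M)$ and the largest permitted $\varepsilon$ and $\alpha$, training takes $O(n^7M^3)$ steps. Neither the initial radius nor the time $T$ depends on $\alpha$. The theorem therefore holds at time $T$ for gradient flow, understood as any limit of the trajectories with $\xi=0$ as $\alpha\to0$.

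**Corollary 4.3 (Sample Complexity).** Under Assumption 4.1, the trained network has the following properties.

1. **Uniform inputs.** If $M\ge N+\log_2(1/\delta)$, then with probability at least $1-\delta$ it computes the target parity on all $2^N$ inputs.
2. **Arbitrary inputs.** For i.i.d. inputs from any distribution, if $M\ge(2N+8\ln(1/\delta))/\rho$, then with probability at least $1-\delta$ its error is at most $\rho$.
3. **Bayes optimality.** For every parity training set and every $x$, the output $q_n(x)$ is within $\varepsilon$ of the posterior mean of $1-2y(x)$ under the uniform prior on $w^{\rm true}$.
4. **Linear codes.** From $M\ge d+\log_2(1/\delta)$ independent uniform codewords of any linear code of dimension $d$, it recovers a generator matrix and a complete set of parity checks with probability at least $1-\delta$.
5. **Linear systems.** Trained on the equations of any consistent system over $\mathbb F_2$, its hard outputs on the standard basis vectors form a solution.

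Exact recovery requires $N$ examples, and the bound in item 2 is optimal up to a constant (Ehrenfeucht et al., 1989).

### 4.2 Convergence Analysis - Dynamics

Each correct prediction contributes one monomial in the weight magnitudes to the loss, and all these monomials have the same sign. The data therefore push each weight away from zero, while the penalty pulls it back. A weight with no support oscillates around zero and so tests both signs.

An example pushes with strength at least $1/M$ once all the other weights in its monomial have saturated. This is enough to overcome the penalty. Weights thus leave zero in sequence, each supported by an example that uses only earlier weights.

The difficulty is that many weights move at once. A weight whose force is close to $\lambda$ might leave zero, support others, and then return and change sign. We exclude this by showing that a force near $\lambda$ grows at a definite rate. It crosses the threshold before the weight has moved appreciably (Prop. C.2). The process then runs to completion within time $T$ (Prop. C.3).

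### 4.3 Convergence Analysis - Algebra

Call a set of features *peelable* if it can be ordered so that each feature is the last active one in some example. One-hot inputs with full coverage, the convex case of Larue et al., are the simplest instance.

A node with peelable inputs assigns all the weights it needs. The examples that support those weights are predicted correctly, so the node's error feature vanishes on them. They give a new peeling order, to which the error feature can be appended. Peelability thus passes from each node to the next, whatever choices the dynamics made (Prop. D.1).

### 4.4 Closure

Peelable features are linearly independent on the training set. The feature vectors of the examples therefore span a coordinate subspace, which Eq. (2) maps onto $V$. A label that is a parity of the inputs adds no dimension to $V$. Its error feature must then vanish on all of $V$.

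## 5. Robustness & Limits

### 5.1 Impact of Gradient Noise

**Proposition 5.1 (Admissible Errors).** Condition (5) holds in each of the following cases.

1. The errors are arbitrary, with $\|\xi[k]\|_\infty\le\zeta/T$.
2. With probability at least $1-\delta$, when each step uses a mini-batch of any size drawn with replacement from the training set, and $\alpha\le\zeta^2/(8n^2T\ln(2n^2/\delta))$.

With $\lambda=1/(2M)$, gradients with $O(\log(nM))$ bits of precision are therefore sufficient. This is consistent with SQ lower bounds. The tolerated error is below $1/M$, so descent sees individual examples, and it sees the same ones repeatedly.

### 5.2 Impact of the Penalty, the Loss and the Initialization

**Proposition 5.2 (Failure Regimes).** Consider the parity problem with $\xi=0$. In items 1 and 2, let $r>0$, $\|u[0]\|_\infty\le r$ and $\alpha\lambda\le r$.

1. **Large penalty.** If the inputs are distinct and $\lambda\ge1/M+r$, then $|q_n(x)|\le r$ for all $x\neq0$ at all steps.
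2. **Label loss only.** Suppose that (3) keeps only the position $j=n$, that no input equals $(0,\dots,0,1)$, and that $\lambda\ge r$. Then the same conclusion holds.
3. **Binary initialization.** Let $\lambda<1/M$ and let the inputs be i.i.d. uniform. With probability at least $1-n2^{-N}-P(3/4)^M$, an independent uniform vertex of $[-1,1]^P$ is a strict local minimum of $L$ with test error $1/2$.

Item 1 and Theorem 4.2 show that the threshold $\lambda=1/M$ is sharp for every training set with distinct inputs. In particular, for a fixed penalty, adding data eventually stops the output node from learning. Item 2 shows that predicting the input bits is essential. Item 3 shows that almost all vertices are bad local minima, so success depends on starting near the center.

## 6. Conclusion

Gradient descent does not need sparse inputs, large steps or a compiled algorithm to learn parities. A cascade of product nodes trained on next-bit prediction builds the triangular structure that its output node needs. It matches the sample complexity of Gaussian elimination and recovers linear codes without labels.

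The architecture and loss are chosen to suit the problem, and the theorem makes no claim about multilayer perceptrons or the squared loss. The polynomial bounds are conservative, and we report no experiments. The labels are noiseless. Whether a comparable objective can match the running time of Blum et al. (2003) under constant label noise remains open.

## Appendix Guide

**Appendix A** fixes notation. **Appendix B** expands the loss. **Appendix C** reduces gradient descent to a discrete process. **Appendix D** shows that every outcome of this process is an echelon form, and proves the main results. **Appendix E** proves the results of Section 5.

## A. Notations

| Symbol | Meaning |
|---|---|
| $t_+$ | $\max\{t,0\}$ |
| $\ell=(e,s)$ | A *literal*: an edge $e$ with a sign $s\in\{\pm1\}$ |
| $a_\ell=(s\,u_e)_+$ | The magnitude of the literal $\ell$ |
| $\sigma$ | A *sign pattern*: a set containing one literal for each edge |
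| $z_m(\sigma)$ | The features of example $m$ when the weights have signs $\sigma$ |

A literal $(e,s)$ is *current* at step $k$ if $\operatorname{sgn}u_e[k]=s$. A set of literals *assigns* an edge if it contains one of the two literals of that edge.

## B. Analysis of the Product Cascade

The *path* of example $m$ up to position $j$ is the set of literals used in computing $q_{m,j}$:
$$\pi_{m,j}(\sigma)=\{((i,j'),s)\in\sigma:\ i<j'\le j,\ z_{m,i}(\sigma)=1\}.$$
A *term* is a triple $(m,j,\pi)$ such that $\pi=\pi_{m,j}(\sigma)$ and $z_{m,j}(\sigma)=0$ for some $\sigma$. We denote a term by its set $\pi$, and count sets with multiplicity when they arise from different pairs $(m,j)$.

**Proposition B.1 (Expansion of the Loss).** The terms contained in a sign pattern $\sigma$ are exactly the paths $\pi_{m,j}(\sigma)$ with $z_{m,j}(\sigma)=0$. In particular there are at most $Mn$ of them. Moreover,
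$$L(u)=n-\frac1M\sum_{\text{terms }\pi}\ \prod_{\ell\in\pi}a_\ell+\lambda\sum_\ell a_\ell.\tag{6}$$

*Proof.* Suppose that $\pi_{m,j}(\sigma')\subseteq\sigma$. If the features of example $m$ under $\sigma$ and $\sigma'$ agree before a position $j'\le j$, then node $j'$ reads the same edges, with the same signs, under both patterns. By induction, the features agree up to position $j$. Hence $\pi_{m,j}(\sigma)=\pi_{m,j}(\sigma')$ and $z_{m,j}(\sigma)=z_{m,j}(\sigma')$. This proves the first claim.

For $\sigma=\operatorname{sgn}(u)$, Eq. (1) gives
$$(1-2c_{m,j})\,q_{m,j}=(1-2z_{m,j})\prod_{\ell\in\pi_{m,j}(\sigma)}a_\ell.$$
Now use $\varphi(h)=1-h_+$, and note that any term not contained in $\sigma$ has a zero factor. ∎

Define the *force* on a literal by
$$G_\ell(a)=\frac1M\sum_{\text{terms }\pi\ni\ell}\ \prod_{\ell'\in\pi\setminus\{\ell\}}a_{\ell'}.$$
For $\ell=(e,s)$, every term that contributes to this sum lies in the pattern obtained from $\operatorname{sgn}(u)$ by giving $e$ the sign $s$. So at most $Mn$ terms contribute, and $0\le G_\ell\le n$. If $\ell$ is current, then (6) gives
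$$-s\,\partial_eL=G_\ell-\lambda.\tag{7}$$

**Remark B.2 (ReLU Realization).** The soft outputs can be computed without any discontinuous operation. Put $h_i=(1-2c_i)q_i$ and $\operatorname{clip}(t,r)=(t+r)_+-(t-r)_+-r$. Starting from $t=|q_{j-1}|$, apply
$$t\leftarrow\operatorname{clip}(t,(h_i)_+)+u_{ij}\operatorname{clip}(t,(-h_i)_+)$$
for each $i<j$. Since $|t|\le|h_i|$, the result is $q_j$. Also $h_j=\operatorname{clip}(q_j,1-c_j)-\operatorname{clip}(q_j,c_j)$. The cascade is therefore a ReLU network with $O(n^2)$ units, in which each trainable weight appears once.

## C. Analysis of the Gradient Dynamics

**Definition C.1 (Derivations).** A *derivation* is a sequence of literals $\ell_1,\dots,\ell_d$ on distinct edges such that each $\ell_t$ has a term $\pi_t$ with
$$\ell_t\in\pi_t\subseteq\{\ell_1,\dots,\ell_t\}.$$
We call $\pi_t$ the *reason* for $\ell_t$. A set $S$ of literals is *closed* if there is no term $\pi$ with a literal $\ell\in\pi$ such that $\pi\setminus\{\ell\}\subseteq S$ and $S$ does not assign the edge of $\ell$.

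### C.1 General Definitions

Assumption 4.1 holds throughout this appendix. Set
$$\eta=n\varepsilon,\qquad D=\Big\lfloor\frac1{6n\alpha}\Big\rfloor,\qquad\Delta=\alpha D,\qquad\kappa=\frac{\Delta}{8T}.$$
The assumption gives
$$\frac1{12n}\le\Delta\le\frac1{6n},\qquad \zeta\le\frac\varepsilon{48},\qquad P\zeta\le\varepsilon,\qquad 2\eta\le\gamma,\qquad \frac{\kappa\gamma}2\ge\frac{\gamma^2}{576n^3}\ge3\eta.\tag{8}$$

One step moves a weight by at most $\alpha n+\zeta\le\varepsilon/4$. If $\ell=(e,s)$ is current at step $k$, then (4) and (7) give
$$s\,u_e[k+1]=\min\big\{1,\ a_\ell[k]+\alpha(G_\ell[k]-\lambda)-\alpha s\,\xi_e[k]\big\}.\tag{9}$$
We call $G_\ell[k]-\lambda$ the *drift*. Over any interval on which $\ell$ stays current, the error terms in (9) sum to at most $\zeta$ in absolute value.

A literal *commits* at the first step $k_\ell$ with $a_\ell[k_\ell]\ge\varepsilon$. Let $S[k]$ be the set of literals committed by step $k$. Then $S[0]=\emptyset$. Define
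$$b_\ell[k]=\begin{cases}\max_{k'\le k}a_\ell[k']&\text{if }\ell\in S[k],\\0&\text{otherwise,}\end{cases}\qquad H_\ell[k]=G_\ell(b[k]).$$
Both $b_\ell[k]$ and $H_\ell[k]$ are nondecreasing in $k$.

### C.2 Convergence Analysis - Irreversibility

**Proposition C.2 (Commitments Are Final).** For every $k\le K$ and every $\ell\in S[k]$,
$$\text{(i)}\quad a_\ell[k]\ge b_\ell[k]-\zeta,\qquad\qquad\text{(ii)}\quad H_\ell[k_\ell-1]\ge\lambda+2\eta.$$
Moreover, for every literal $\ell$ and every $k\le K$,
$$|G_\ell[k]-H_\ell[k]|\le\eta.\tag{10}$$

*Proof.* **Comparison of forces.** We first show that (i) at a given step implies (10) at that step. By (i), each committed literal has magnitude at least $\varepsilon-\zeta>0$, so it is current. The terms contributing to $G_\ell$ or $H_\ell$ therefore lie in one sign pattern, and there are at most $Mn$ of them.

If $\pi\setminus\{\ell\}\subseteq S[k]$, the two products associated with $\pi$ differ by at most $P\zeta\le\varepsilon$. Otherwise the product in $H_\ell$ is zero and the product in $G_\ell$ is less than $\varepsilon$. Summing gives (10).

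We now prove (i) and (ii) by induction. They are vacuous at step $0$. Assume that they hold up to step $k<K$.

**Growth of committed literals.** Let $k_1+D\le k$ and $\ell\in S[k_1]$. We claim that
$$b_\ell[k_1+D]\ge\min\{1,(1+\kappa)\,b_\ell[k_1]\}.\tag{11}$$

Put $v=H_\ell[k_1]-\lambda$. By (ii), $v\ge2\eta\ge4\varepsilon$. Up to step $k_1$, the drift is at most $v+\eta\le3v/2$. Since $a_\ell[k_\ell]\le5\varepsilon/4$ and $T\ge1$, Eq. (9) gives
$$b_\ell[k_1]\le\tfrac54\varepsilon+\tfrac32vT+\zeta\le2vT.$$

From step $k_1$ to step $k$, the drift is at least $v-\eta\ge v/2$. If $b_\ell[k_1+D]=1$, then (11) holds. Otherwise the projection is inactive, and
$$a_\ell[k_1+D]\ \ge\ b_\ell[k_1]-2\zeta+\frac{\Delta v}2\ \ge\ b_\ell[k_1]+\frac{\Delta v}4\ \ge\ (1+\kappa)\,b_\ell[k_1].$$
The second inequality uses $\Delta v/4\ge\varepsilon/24\ge2\zeta$. This proves (11).

**Forces cross the threshold quickly.** For every literal $\ell$ and every $k_1$ with $k_1+D\le k$, we claim that
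$$H_\ell[k_1]\ge\lambda-\eta\quad\Longrightarrow\quad H_\ell[k_1+D]\ge\lambda+2\eta.\tag{12}$$

If some product in $H_\ell[k_1+D]$ equals $1$, then $H_\ell[k_1+D]\ge1/M\ge\lambda+2\eta$. Otherwise each product that is positive at step $k_1$ has a factor that is below $1$ at step $k_1+D$. By (11), this factor has grown by at least $1+\kappa$, and no factor has decreased. Since $\lambda-\eta\ge\gamma/2$, Eq. (8) gives
$$H_\ell[k_1+D]\ge(1+\kappa)(\lambda-\eta)\ge\lambda-\eta+\frac{\kappa\gamma}2\ge\lambda+2\eta.$$

**Proof of (ii) at step $k+1$.** Suppose that $\ell$ commits at step $k+1$ and that $H_\ell[k]<\lambda+2\eta$. By (12) and monotonicity, $H_\ell[k']<\lambda-\eta$ for all $k'\le k-D$. By (10), the drift is negative at those steps. At the remaining steps up to $k$, of which there are at most $D$, it is at most $3\eta$.

The literal $\ell$ is current at step $k$, because one step moves it by at most $\varepsilon/4$. Let $k_0$ be the smallest index such that $\ell$ is current throughout $[k_0,k]$. Either $k_0=0$ or the weight has just changed sign, so $a_\ell[k_0]\le\varepsilon/4$. Hence
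$$a_\ell[k+1]\le\frac\varepsilon4+3\eta\Delta+\zeta\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon{48}<\varepsilon.$$
This contradicts the commitment of $\ell$.

**Proof of (i) at step $k+1$.** Let $\ell\in S[k+1]$, and let $k^*\le k+1$ be the last step with $a_\ell[k^*]=b_\ell[k+1]$. Then $k^*\ge k_\ell$. If $k^*=k+1$, there is nothing to prove.

Otherwise $\ell$ is current at steps $k^*,\dots,k$, and its drift there is positive by (ii) and (10). By the choice of $k^*$, its magnitude stays below $1$ after $k^*$, so the projection is inactive. Eq. (9) gives $a_\ell[k+1]\ge b_\ell[k+1]-\zeta$. ∎

### C.3 Convergence Analysis - Progress

**Proposition C.3 (Descent Computes a Closed Derivation).** The set $S[K]$, listed in order of commitment, is a closed derivation. At step $K$, its literals have magnitude at least $1-\zeta$, and every unassigned edge has $|u_e|<\varepsilon$. If $\xi=0$, the same holds at all later steps, with the same set.

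*Proof.* List the committed literals as $\ell_1,\ell_2,\dots$, breaking ties arbitrarily. They are all current, so they lie on distinct edges. By (ii), each belongs to a term whose other literals committed strictly earlier. The list is therefore a derivation. It also follows that no literal commits once $S[k]$ is closed.

Let $R=\lceil2/(\alpha\gamma)\rceil$, so that $K=2PR$. We show by induction on $t\le P$ that at step $2tR$ at least one of the following holds:

- **(A)** The literals $\ell_1,\dots,\ell_t$ have committed and have $b_\ell=1$.
- **(B)** The committed set is closed and all its literals have $b_\ell=1$.

Statement (A) holds for $t=0$, and (B) persists once it holds. Assume (A) for some $t<P$.

**Case 1: $\ell_{t+1}$ has committed by step $(2t+1)R$.** The other literals in its reason have $b_\ell=1$, so $H_{\ell_{t+1}}\ge1/M$ from that step on. Its drift is then at least $1/M-\eta-\lambda\ge\gamma/2$. If it had not reached $1$ after $R$ more steps, its magnitude would be at least
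$$\varepsilon-2\zeta+\alpha R\gamma/2>1,$$
which is impossible. Hence (A) holds for $t+1$.

**Case 2: the committed set equals $\{\ell_1,\dots,\ell_t\}$ throughout $[2tR,(2t+1)R]$.** On this interval $b$ is a constant $0/1$ vector. Each $H_\ell$ is therefore constant, and is either $0$ or at least $1/M$.

Suppose that the set is not closed. Then some unassigned edge $e$ has a sign $s$ with $H_{(e,s)}\ge1/M$. Since $|u_e|<\varepsilon$ on the interval, the projection does not act on $e$. There are two possibilities.

- If $H_{(e,-s)}=0$, then $(e,s)$ has drift at least $\gamma/2$, and $(e,-s)$ has drift at most $\eta-\lambda\le-\gamma/2$. Apart from errors, $s\,u_e$ increases by at least $\alpha\gamma/2$ at each step.
- If $H_{(e,-s)}\ge1/M$, both literals have drift at least $\gamma/2$. Since $|u_e[k+1]|\ge\operatorname{sgn}(u_e[k])\,u_e[k+1]$, the same increase holds for $|u_e|$.

By (5), the errors contribute at most $2\zeta$ in either case. After $R$ steps, $|u_e|\ge1-\varepsilon-2\zeta>\varepsilon$, a contradiction. Hence (B) holds.

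For $t=P$, statement (A) assigns every edge and so implies (B). Thus (B) holds at step $K$. The bounds on the weights follow from (i) and the definition of commitment.

**Persistence.** Suppose that $\xi=0$. Committed literals have positive drift, so they equal $1$ at step $K$. Consider any step at which the literals of $S[K]$ equal $1$ and all other literals are below $\varepsilon$.

Each literal of $S[K]$ receives force at least $1/M>\lambda$ from its reason, so it stays at $1$. By closedness, every term through an unassigned edge has another factor below $\varepsilon$. The force on such an edge is at most $\eta\le\lambda$. Its weight moves in the direction of zero by at most $\alpha\lambda<\varepsilon$, so it stays in $(-\varepsilon,\varepsilon)$. Induction completes the proof. ∎

## D. Analysis of Closed Derivations

### D.1 Preservation of Peelability

**Proposition D.1 (Closed Derivations Are Echelon Forms).** Let $S$ be a closed derivation and let $\sigma\supseteq S$ be any sign pattern. Write $z_m=z_m(\sigma)$ and
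$$I=\{i:\ z_{m,i}=1\text{ for some }m\}.$$
Then $S$ assigns exactly the edges $(i,j)$ with $i\in I$. The vectors $z_1,\dots,z_M$ span the space $\mathbb F_2^I$ of all vectors supported on $I$.

*Proof.* Every reason is contained in $\sigma$. By Prop. B.1, it has the form $\pi_{m,j}(\sigma)$ with $z_{m,j}=0$. Hence every assigned edge starts in $I$.

**Position of a reason.** We claim that the reason for an edge $(i,j)$ has position exactly $j$. Its position $j'$ is at least $j$. If $j'>j$, the reason also contains the edge $(i,j')$, which was therefore assigned before $(i,j)$. But any path containing $(i,j')$ contains $(i,j)$. The reason for $(i,j')$ then shows that $(i,j)$ was assigned first, a contradiction.

**Induction over the nodes.** Put $I_j=I\cap\{1,\dots,j\}$ and $A_{m,j}=\{i\le j:z_{m,i}=1\}$. We prove the following for $j=0,\dots,n$.

- **(a)** The set $S$ assigns every edge $(i,j')$ with $i\in I$ and $i<j'\le j$.
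- **(b)** The set $I_j$ has an ordering $i_1,\dots,i_d$, and there are examples $m_1,\dots,m_d$, such that $i_t\in A_{m_t,j}\subseteq\{i_1,\dots,i_t\}$ for all $t$.

Both statements are trivial for $j=0$. Assume them for some $j<n$.

To prove (a) for $j+1$, suppose that $t$ is the smallest index for which $e=(i_t,j+1)$ is unassigned. The path $\pi_{m_t,j+1}(\sigma)$ uses $e$. By (a), (b) and the choice of $t$, all its other literals lie in $S$. Reversing the sign of $e$ leaves the first $j$ features of example $m_t$ unchanged and flips feature $j+1$. So one of the two signs of $e$ makes this path a term. This contradicts closedness.

To prove (b) for $j+1$, reorder $I_j$ according to the order in which the derivation assigns the edges $(i,j+1)$. For $i\in I_j$, let $m$ be the example in the reason for $(i,j+1)$. This reason has position $j+1$, so $z_{m,j+1}=0$ and $A_{m,j+1}=A_{m,j}$. This set contains $i$. For any other element $i'$ of it, the edge $(i',j+1)$ belongs to the reason, so $i'$ precedes $i$ in the new order.

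If $j+1\notin I$, this proves (b). Otherwise append $j+1$ to the order, together with any example for which $z_{m,j+1}=1$.

**Conclusion.** For $j=n$, statement (a) is the first claim. By (b), the vectors $z_{m_1},\dots,z_{m_d}$ form a triangular matrix with unit diagonal on the coordinates $I$. They therefore span $\mathbb F_2^I$, which contains every $z_m$. ∎

### D.2 Closure

*Proof of Theorem 4.2.* Apply Prop. D.1 to the closed derivation of Prop. C.3, with $\sigma$ the current sign pattern. Item 1 follows at once. By Eq. (2),
$$V=\operatorname{span}\{z_mB\}=\mathbb F_2^I\,B.$$
Since $B$ is invertible, this is item 2.

In the parity problem, every word of $V$ has the form $(x,y(x))$. The last row of $B$ is $(0,\dots,0,1)$, which is not of this form. Hence $n\notin I$.

If $x$ is in the span of the training inputs, then $(x,y(x))\in V$, so its features are supported on $I$. Thus $z_n=0$, which means $\hat c_n(x)=y(x)$. Every weight used has magnitude at least $1-\zeta$, so
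$$(1-2y(x))\,q_n(x)\ge1-P\zeta\ge1-\varepsilon.$$

Otherwise the word $(x,\hat c_n(x))$ is not in $V$, and it has $z_n=0$. By item 2, some $i<n$ outside $I$ has $z_i=1$. Hence $|q_n(x)|\le|u_{in}|\le\varepsilon$.

When $\xi=0$, Prop. C.3 allows the same argument at every later step. ∎

**Remark D.2 (Gradient Flow).** With $\xi=0$, the linear interpolations of the iterates in the time $\alpha k$ are $n$-Lipschitz in the maximum norm. They therefore have convergent subsequences as $\alpha\to0$. There are finitely many closed derivations, so we may assume that the derivation is constant along such a subsequence. At time $T$, the limit has magnitude $1$ on its literals and at most $\varepsilon$ elsewhere. The proof above applies unchanged.

*Proof of Corollary 4.3.* For items 1 and 4, a space of dimension $d$ has fewer than $2^d$ hyperplanes. Each contains $M$ independent uniform vectors with probability $2^{-M}$. The vectors therefore span the space with probability at least $1-2^{d-M}$, and Theorem 4.2 applies. The parity checks are the linear forms $z_j$ with $j\notin I$.

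For item 2, reveal the inputs one at a time. While the probability mass outside their span exceeds $\rho$, each new input raises the dimension with conditional probability at least $\rho$. After $N$ increases this mass is zero. The Chernoff bound shows that the failure probability is at most
$$\mathbb P\{\operatorname{Bin}(M,\rho)<N\}\le e^{-M\rho/8}\le\delta.$$

For item 3, the posterior is uniform on a coset of the space orthogonal to the training inputs. The posterior mean is therefore $1-2y(x)$ on the span of the inputs and $0$ outside it.

For item 5, view each equation as a labeled example. The map $x\mapsto\hat c_n(x)$ is linear by (1), and it agrees with every label by Theorem 4.2. Its coefficient vector is a solution. ∎

## E. Supporting Results

*Proof of Proposition 5.1.* Item 1 follows from $\alpha K\le T$.

For item 2, the force from a single example lies in $[0,n]$. Thus $\xi_e[k]$ has conditional mean zero and absolute value at most $n$. For each literal, the sums in (5) with $k_1=0$ form a martingale with increments bounded by $\alpha n$.

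The maximal Azuma–Hoeffding inequality states that a martingale starting at zero, with $K$ increments bounded by $d$, reaches absolute value $t$ with probability at most $2e^{-t^2/(2Kd^2)}$. Take $t=\zeta/2$ and a union bound over the $2P\le n^2$ literals. The failure probability is at most
$$2n^2\exp\Big(-\frac{\zeta^2}{8\alpha Tn^2}\Big)\le\delta.$$
Every sum in (5) is the difference of two such partial sums. ∎

*Proof of Proposition 5.2.* Suppose that $|u_e|\le r$ and that the force on the current literal of $e$ is at most $\lambda$. By (7), the weight moves in the direction of zero by at most $\alpha\lambda\le r$, so it stays in $[-r,r]$. We use this fact in items 1 and 2.

**Item 1.** Assume inductively that all weights into node $n$ have magnitude at most $r$. The edge $(i,n)$ occurs only in terms at position $n$, and each example contributes at most one such term. This term has another factor of size at most $r$, unless $i$ is the only active feature among the first $N$.

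The map $x\mapsto(z_1,\dots,z_N)$ is a bijection and the inputs are distinct, so at most one example is exceptional. The force is at most $1/M+r\le\lambda$, and the induction continues. Every $x\ne0$ has an active feature, so $|q_n(x)|\le r$.

**Item 2.** Assume inductively that $\|u\|_\infty\le r$. A zero input has an empty path. For any other training input, the first nonzero coordinate $i$ satisfies $i<N$ and $z_i=1$. Its path therefore uses both $(i,N)$ and $(i,n)$. Every force is at most $r\le\lambda$, and we conclude as in item 1.

**Item 3.** Condition on the vertex. The vectors $(z_{m,1},\dots,z_{m,N})$ are independent and uniform, and $z_{m,n}$ is a linear form in them. The coefficients of this form are the rounded weights into node $n$, plus a vector that does not depend on those weights. Over the choice of the vertex, they are therefore uniform in $\mathbb F_2^N$.

With probability $1-n2^{-N}$, the form is neither zero nor a single coordinate. The test error is then exactly $1/2$, and each event $\{z_{m,i}=1,\ z_{m,j}=0\}$ with $i<j$ has probability $1/4$. Except with probability $P(3/4)^M$, every edge $(i,j)$ has an example for which this event occurs.

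In that case every current literal has force at least $1/M>\lambda$. By (7), all inward derivatives of $L$ at the vertex are strictly positive. Since $L$ is a polynomial near the vertex, the vertex is a strict local minimum. ∎
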